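\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\mR}{{\mathcal R}}
\newcommand{\mC}{{\mathcal C}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bE}{{\mathbb E}}

\begin{document}

\title{Insensitive, maximum stable policies that see document sizes need not converge to proportional fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a bandwidth sharing network with Poisson arrivals, document sizes of finite mean and a convex, downward closed set of feasible rates. When service depends only on queue sizes, insensitivity and maximum stability force any limiting allocation to be proportionally fair. We show that this changes once document sizes can be observed. From any insensitive, maximum stable allocation we build a size-aware policy that is again exactly insensitive and maximum stable. Its stationary distribution is explicit. It shortens the mean transfer time of documents of every size, and it halves each mean queue size up to an additive $1/2$. Among all policies whose queue size distribution depends only on the traffic intensities, it has the largest set of finite exponential moments with non-negative exponents. Under congestion, it maximizes the utility given by the inverse of $(e^\theta-1)/\theta$. Conversely, if an insensitive policy has an efficient limiting allocation, uniformly over size distributions, then the limit is this one when documents of equal size on a route are served one at a time, and it is proportionally fair when the policy is blind to sizes.
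\end{abstract}

\section{Introduction}
Documents are sent along the routes of a communication network, and the routes compete for capacity. A designer may know how much work arrives on each route without knowing how that work is divided into documents. So it is useful for the network to be \emph{insensitive}: the stationary numbers of documents should depend only on the rates at which work arrives. The network should also be \emph{maximum stable}, meaning that it copes with every load in the interior of its set $\mC$ of feasible rates.

Which policies have both properties? Suppose that the rate of each route is a function of the numbers of documents, and is shared equally between the documents on the route. Walton \cite{Wa11} proved that, if such a policy has a limit as the network becomes congested in proportions $n=(n_r:r\in\mR)$, then the limit is \emph{proportionally fair}. That is, it solves
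\begin{equation}\label{pf}
\text{maximize}\quad \sum_{r\in\mR} n_r\log \Lambda_r\quad\text{over}\quad \Lambda\in\mC .
\end{equation}

Is this conclusion forced by insensitivity, or by the class of policies? A sender usually knows the size of its document. Can a network use this information and remain exactly insensitive? If so, how well can an insensitive network perform, and what does it optimize?

We answer these questions for every compact, convex, downward closed $\mC$. From any insensitive, maximum stable allocation we construct a size-aware policy, which we call \emph{Eulerian}. It uses no traffic parameters, and it is insensitive and maximum stable. If the original allocation would hold $M_r$ documents on route $r$, then the new policy holds, in distribution, as many as there are ascending runs in a random permutation of $M_r$ objects. This is about half as many. Documents of every size have a shorter mean transfer time.

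Write $\rho_r$ for the load on route $r$, and put
\[
\beta(\theta):=\frac{e^\theta-1}{\theta},\qquad u:=\beta^{-1}.
\]
For $\theta\in\bR_+^\mR$, we prove that the queue sizes $N$ of an insensitive policy can satisfy $\bE e^{\theta\cdot N}<\infty$ exactly when $(\rho_r\beta(\theta_r))_r$ is interior to $\mC$. A single Eulerian policy achieves this for all such $\theta$. For policies that are blind to sizes, the condition is that $(\rho_re^{\theta_r})_r$ is interior to $\mC$. Under congestion, every Eulerian policy solves
\begin{equation}\label{star}
\text{maximize}\quad \sum_{r\in\mR} n_r\,u\Big(\frac{\Lambda_r}{\rho_r}\Big)\quad\text{over}\quad \Lambda\in\mC .
\end{equation}

Finally, we prove a converse for policies with arbitrary memory. Suppose that an insensitive policy has a limiting allocation, uniformly over size distributions, and that the limit is weakly Pareto efficient. If the policy is blind to sizes, the limit solves \eqref{pf}. If each route serves documents of equal size one at a time, the limit solves \eqref{star}.

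\subsection{Literature review}
The link between insensitivity and balance is treated by Whittle \cite{Wh85}, Bonald and Prouti\`ere \cite{BP02} and Zachary \cite{Za07}. Balanced fairness \cite{BP03} maximizes the probability of an empty network among balanced allocations. Massouli\'e \cite{Ma07} related its large deviations to the proportional fairness of Kelly \cite{Ke97}, and Walton \cite{Wa11} proved the result that is our starting point. Asymptotic insensitivity of proportional fairness itself is studied in \cite{JL14,VZZ26}. All of these policies are blind to sizes.

The closest earlier result is due to Pechinkin \cite{Pe83}. He found a size-aware discipline for the M/G/1 queue under which the queue size is distributed as in the M/D/1 queue, whatever the size distribution. We use his discipline within each route, and for one route of constant capacity our Theorem \ref{law} is his result. We explain that result through the descents of an independent sequence, and this explanation tells us how to share capacity between routes. The obvious way of sharing it, by queue sizes, fails (Proposition \ref{counter}).

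Size-based priorities between routes can make a network unstable \cite{VBN05}. Aalto and Ayesta \cite{AA09} avoid this by keeping the route rates of a reference policy and serving the shortest document first within each route. We borrow this idea of a reference policy. Shah, Walton and Zhong \cite{SWZ14} emulate an insensitive allocation in a switched network with packets of unit size, and obtain the optimal tail exponent of the total queue for a wide class of such networks. Our results hold for all size distributions and all non-negative weightings of the queues, and the scheduled network is itself exactly insensitive.

\subsection{Paper organization}
Section \ref{sec2} defines the allocations that we need. Section \ref{sec3} defines the stochastic model and the Eulerian policy. Section \ref{sec4} finds the policy's stationary distribution and mean transfer times. Section \ref{sec5} proves optimality, convergence and the converse, in Theorems \ref{opt}, \ref{limit} and \ref{unique}. Section \ref{sec6} shows that \eqref{pf} and \eqref{star} have different solutions whenever the routes interact.

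\section{Allocation policies}\label{sec2}
Let $\mR$ be a finite set of routes. The \emph{schedulable region} $\mC\subset\bR_+^\mR$ is compact and convex, with non-empty interior $\mC^\circ\subset(0,\infty)^\mR$. It is downward closed: $0\le z\le\Lambda\in\mC$ implies $z\in\mC$. Let $\bar\Lambda$ be the largest coordinate of any point of $\mC$. We write $|n|=\sum_r|n_r|$ and $z^m=\prod_r z_r^{m_r}$, and $e_r$ is the $r$th unit vector. Expressions such as $\rho\beta(\theta)$ are read componentwise.

A \emph{constraint} is a vector $a\in\bR_+^\mR$ with $a\cdot\Lambda\le1$ for all $\Lambda\in\mC$. By separation, a positive vector $z$ lies outside $\mC^\circ$ if and only if $a\cdot z\ge1$ for some constraint $a$.

The function $\beta(\theta)=\int_0^1e^{\theta v}dv$ is an increasing bijection from $\bR$ to $(0,\infty)$. Both $\beta$ and $\psi:=\log\beta$ are strictly convex. So $u=\beta^{-1}$ is increasing and strictly concave, and we set $u(0)=-\infty$. For a queue of capacity $\Lambda>\rho$, the decay rate of the queue size is $\log(\Lambda/\rho)$ in the M/M/1 case and $u(\Lambda/\rho)$ in the M/D/1 case.

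\begin{definition}[Utility maximizing allocations]
Let $\rho\in\mC^\circ$ and $n\in\bR_+^\mR$. We write $\Lambda^{PF}(n)$ and $\Lambda^*(n)$ for the unique solutions of \eqref{pf} and \eqref{star} that vanish on the routes with $n_r=0$. Such routes are omitted from the sums. We write $L^*(n)$ for the optimal value of \eqref{star}.
\end{definition}

\begin{definition}[Balanced allocation]
A function $\Lambda:\bZ_+^\mR\to\mC$ is \emph{balanced} if $\Lambda_r(m)=\Phi(m-e_r)/\Phi(m)$, where $\Phi$ is positive on $\bZ_+^\mR$, zero elsewhere, and $\Phi(0)=1$. It is \emph{maximum stable} if
\[
B(\rho):=\sum_{m}\Phi(m)\rho^m<\infty\qquad\text{for all }\rho\in\mC^\circ .
\]
\end{definition}

These are the insensitive, maximum stable allocations of \cite{Wa11}. One exists for every $\mC$. Indeed, balanced fairness takes $\Phi(m)$ to be the least $s$ with $(\Phi(m-e_r))_r\in s\,\mC$, and induction gives $\Phi(m)\le z^{-m}$ for every positive $z\in\mC$.

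\section{A stochastic model}\label{sec3}
Documents arrive on the routes as independent Poisson processes of rates $\nu_r>0$. Sizes are independent and positive. On route $r$ they have distribution $F_r$, tail $\bar F_r=1-F_r$ and finite mean $1/\mu_r$. We call $(\nu,F)$ the \emph{traffic} and $\rho_r=\nu_r/\mu_r$ its \emph{intensities}. We put $G_r(y)=\mu_r\int_0^y\bar F_r(v)dv$. At time $t$, route $r$ holds $N_r(t)$ documents with total residual size $W_r(t)$. The network starts empty.

A \emph{policy} gives a service rate to each document present, in such a way that the vector $\lambda(t)$ of total route rates lies in $\mC$. It may use the whole past, the sizes of the documents that have arrived, randomization and the traffic parameters. It may not anticipate arrivals. A policy is \emph{size-blind} if it learns the size of a document only when that document departs. It is \emph{sequential} if, whenever the sizes on a route are deterministic, at most one document on that route is partly served at any time. Serving each route in order of arrival, or in order of residual size, is sequential.

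A policy is \emph{stable} if the law of $(N(t),\lambda(t))$, at a uniformly chosen time in $[0,T]$, converges weakly to a probability law as $T\to\infty$. We write $(N,\lambda)$ for a pair with the limit law, and $\pi$ for the law of $N$.

\begin{definition}[Insensitive policy]
A policy is \emph{insensitive at} $\rho\in\mC^\circ$ if it is stable, with the same $\pi$, for all traffic with intensities $\rho$. It is \emph{insensitive and maximum stable} if this holds at every $\rho\in\mC^\circ$.
\end{definition}

In \cite{Wa11}, $\pi$ may depend on $\nu$ and $\mu$ separately. For the policies considered there, the two definitions agree. Our converse results use the definition above.

For $n\in\bR_+^\mR\setminus\{0\}$, we say that $k\in\bZ_+^\mR$ \emph{tends to infinity in direction} $n$ if $|k|\to\infty$ and $k/|k|\to n/|n|$.

\begin{definition}[Limiting allocation]\label{deflim}
A policy that is insensitive at $\rho$, with $\pi$ everywhere positive, has \emph{limiting allocation} $\tilde\Lambda$ if, for every $n\neq0$ and every $r$ with $n_r>0$,
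\[
\sup\ \bE\big[\,|\lambda_r-\tilde\Lambda_r(n)|\ \big|\ N=k\,\big]\longrightarrow0
\]
as $k$ tends to infinity in direction $n$. The supremum is over all traffic with intensities $\rho$. We set $\tilde\Lambda_r(n)=0$ if $n_r=0$. The limit is \emph{efficient} if there are no $n\neq0$ and $\Lambda\in\mC$ such that $\Lambda_r>\tilde\Lambda_r(n)$ for every $r$ with $n_r>0$.
\end{definition}

We can now define the policy that we study.

\begin{definition}[Eulerian policy]
Let $\Lambda$ be a balanced, maximum stable allocation. The \emph{Eulerian policy} built on $\Lambda$ is as follows.
\begin{enumerate}
\item Each route keeps its documents in a stack and serves only the top one. An arrival goes on top if the stack is empty, or if its size is less than the residual size of the top document. Otherwise it goes immediately beneath the top document.
\item Each arrival on route $r$ leaves a \emph{mark} at the value of $W_r$ that it finds. The mark is erased when $W_r$ next falls to that value.
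\item Route $r$ is served at rate $\Lambda_r(M)$, where $M$ is the vector of the numbers of marks on the routes.
\end{enumerate}
\end{definition}

Rule 1 is Pechinkin's discipline \cite{Pe83}. The policy is sequential, and it does not use the traffic parameters.

\section{Insensitivity}\label{sec4}

\begin{theorem}\label{law}
Every Eulerian policy is insensitive and maximum stable. For any traffic with intensities $\rho\in\mC^\circ$, the stationary numbers of marks and documents satisfy
\begin{equation}\label{joint}
\bP(M=m,\,N=k)=\frac{\Phi(m)\rho^m}{B(\rho)}\prod_{r\in\mR}K(m_r,k_r),
\end{equation}
where $K(j,i):=\bP(\lceil U_1+\dots+U_j\rceil=i)$ for independent uniform variables $U_1,U_2,\dots$ on $(0,1)$. In particular,
\begin{equation}\label{mean}
\bE N_r=\tfrac12\,\bE M_r+\tfrac12\,\bP(M_r>0).
\end{equation}
\end{theorem}

The numbers $j!\,K(j,i)$ are the Eulerian numbers. The law of $M$ is the law of the queue sizes under the original allocation $\Lambda$.

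We will use the following lemma twice. Consider a Markov process with states $(\omega,s)$, where $0\le s<\tau(\omega)<\infty$ and $s$ increases at unit speed. It makes a forced jump when $s$ reaches $\tau(\omega)$, and it also jumps at the points of a Poisson process of rate $\kappa$. A jump may kill the process. We assume that, from every state, it is killed after finitely many jumps with positive probability. Let $\Pi=J(d\omega)\,ds$, with $J$ and $\Pi$ finite. We call $J$ the \emph{inflow} of $\Pi$ when it is placed at $s=0$, and the \emph{outflow} when it is placed at $s=\tau(\omega)$.

\begin{lemma}\label{flow}
Suppose that a measure $\sigma$ satisfies
\begin{multline}\label{flux}
\sigma+(\text{image of $\kappa\Pi$ under Poisson jumps})\\
+(\text{image of the outflow under forced jumps})=\text{inflow}+\kappa\Pi .
\end{multline}
Then $\Pi$ is the expected occupation measure of the process started from $\sigma$.
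\end{lemma}
\begin{proof}
Let $\Gamma$ be the right side of \eqref{flux}. Start the process from $\Gamma$ and stop it at its first jump. The mass that passes $(\omega,s)$ has density $e^{-\kappa s}+\int_0^s\kappa e^{-\kappa(s-v)}dv=1$ with respect to $J$. So the occupation measure is $\Pi$, the Poisson jumps are made from $\kappa\Pi$, and the forced jumps are made from the outflow. Thus \eqref{flux} says that $\Gamma=\sigma+\Gamma P$, where $P$ is the kernel of the chain of post-jump states. Hence $\Gamma=\sum_{i<j}\sigma P^i+\Gamma P^j$. The measures $\Gamma P^j$ decrease to a finite invariant measure. This limit loses no mass to killing, so it is zero. Therefore $\Gamma=\sum_i\sigma P^i$, and the result follows.
\end{proof}

Take the same arrivals and route rates as in the Eulerian network, but serve each route preemptively in last-come-first-served order. We call this the \emph{shadow network}. It has the same workloads $W_r$, and a shadow document departs exactly when its mark is erased. So it holds $M_r$ documents on route $r$, and it operates under the allocation $\Lambda$. We describe a shadow document by its size $x$ and attained service $b\in[0,x)$. The next result is of a classical type; compare \cite{Za07}.

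\begin{proposition}\label{shadow}
For $\rho\in\mC^\circ$, the shadow network has busy periods of finite mean. In stationarity $\bP(M=m)=\Phi(m)\rho^m/B(\rho)$. Given $M$, the pairs $(x,b)$ are independent, with law $\mu_rF_r(dx)\,db$ on route $r$.
\end{proposition}
\begin{proof}
Let $\kappa=\sum_r\nu_r$. On the states with $M=m$, let $\Pi_m$ be $\Phi(m)$ times the product over documents of $\nu_rF_r(dx)\,db$. Its mass is $\Phi(m)\rho^m$. Given the sizes, the attained services move at constant velocity in a box, so the state space is a union of segments as in Lemma \ref{flow}. Let $\Pi=\sum_{m\ne0}\Pi_m$, and kill the process when the network empties.

We have $\Phi(m)\Lambda_r(m)=\Phi(m-e_r)$. So the inflow of $\Pi_m$, through the face where the last document on route $r$ has $b=0$, is $\Pi_{m-e_r}\otimes\nu_rF_r(dx)$. This is the measure produced by route $r$ arrivals to $\Pi_{m-e_r}$. Likewise, the outflow of $\Pi_{m+e_r}$ through the face $b=x$ of route $r$ becomes $\nu_r\Pi_m$ when the completed document is deleted. Summing over $r$ gives \eqref{flux}, where $\sigma$ is the measure, of mass $\kappa$, of arrivals to the empty network. The total inflow is $\kappa B(\rho)<\infty$.

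So a busy period has occupation measure $\Pi/\kappa$, while an idle period has mean $1/\kappa$. By the renewal reward theorem, the stationary law is $\sum_m\Pi_m/B(\rho)$.
\end{proof}

The two networks complete different documents. Even so, the shadow state determines the number of documents in the real one.

\begin{lemma}\label{cuts}
Let $(x_1,b_1),\dots,(x_{M_r},b_{M_r})$ be the shadow documents on route $r$, in order of arrival. Put $y_0=\infty$ and
\begin{equation}\label{rec}
y_j=\begin{cases}\min(x_j,y_{j-1})-b_j&\text{if }b_j<y_{j-1},\\ y_{j-1}+x_j-b_j&\text{if }b_j\ge y_{j-1}.\end{cases}
\end{equation}
Then $N_r=\#\{1\le j\le M_r:\ y_j\le y_{j-1}\}$. If $M_r>0$, the top document of the real stack has residual size $y_{M_r}$.
\end{lemma}
\begin{proof}
Lay the residual sizes of the real stack end to end along $[0,W_r]$, starting from the bottom. Call the lower endpoints of these intervals \emph{cuts}. There are $N_r$ of them. Service lowers $W_r$, and a cut is deleted when $W_r$ reaches it. Suppose that a document of size $x$ finds workload $w$ and a top document of residual size $y$, with $y=\infty$ for an empty stack. By rule 1, it leaves all cuts in place and creates one new cut, at $w+(x-y)^+$. This is at or above its own mark. So every surviving cut was created by a document that is still in the shadow network.

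Put $w_j=\sum_{i\le j}(x_i-b_i)$. Let $y_j$ be the distance from $w_j$ to the highest cut strictly below it. We show that these numbers satisfy \eqref{rec}. Shadow document $j$ found workload $w_{j-1}$, and the cuts below $w_{j-1}$ have not changed since. So it created a cut at $w_{j-1}+(x_j-y_{j-1})^+$. The lowest workload after its arrival is $w_j$. Hence its cut survives if and only if $(x_j-y_{j-1})^+<x_j-b_j$, that is, $b_j<y_{j-1}$.

If the cut survives, it is the highest one below $w_j$. This gives the first line of \eqref{rec}, and $y_j\le y_{j-1}$. Otherwise there is no cut in $[w_{j-1},w_j)$. This gives the second line, and $y_j>y_{j-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{law}]
Condition on $M$. For fixed $x_j$ and $y_{j-1}$, consider the map $b_j\mapsto y_j$ in \eqref{rec}. If $x_j\le y_{j-1}$, it reflects the interval $(0,x_j)$. Otherwise it reflects each of $(0,y_{j-1})$ and $(y_{j-1},x_j)$. In both cases it preserves Lebesgue measure on $(0,x_j)$. By Proposition \ref{shadow}, $y_j$ therefore has law $G_r$, whatever the earlier documents are. So the variables $y_j$ are independent, within and between routes.

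Since $G_r$ is continuous, the variables $v_j=G_r(y_j)$, $j\ge1$, are independent and uniform. By Lemma \ref{cuts}, if $M_r\ge1$ then $N_r$ is one more than the number of descents of $v_1,\dots,v_{M_r}$. This gives \eqref{mean}. Following Stanley \cite{St77}, put $v_0=0$ and $U_j=v_j-v_{j-1}\bmod 1$. The $U_j$ are independent and uniform, and their sum is $N_r-1+v_{M_r}$. This proves \eqref{joint}.
\end{proof}

Under the allocation $\Lambda$ with equal sharing, a document of size $x$ on route $r$ has mean transfer time $x\,\bE M_r/\rho_r$ \cite{BP02,BP03}. One might expect the gain in \eqref{mean} to come at the expense of large documents. It does not.

\begin{theorem}\label{delay}
Under an Eulerian policy with $\rho\in\mC^\circ$, a document of size $x>0$ that joins route $r$ of the stationary network has mean transfer time
\[
D_r(x)=\frac1{\rho_r}\Big(x\,\bP(M_r>0)+\bE(M_r-1)^+\int_0^xG_r(y)\,dy\Big)<\frac{x\,\bE M_r}{\rho_r}.
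\]
\end{theorem}
\begin{proof}
We tag the document and apply Lemma \ref{flow}, killing the process when the tagged document departs. The state singles out one shadow position $j$ on route $r$. It records $y_1,\dots,y_{j-1}$, one \emph{pivot} coordinate for position $j$, and the size and attained service of each later shadow document on route $r$ and of each shadow document on the other routes. There are two phases.

In the \emph{waiting} phase, the tagged document has been placed beneath the top document and has not yet been served. Here $j\ge2$ is its own shadow position, and $y_{j-1}\le x$. The pivot is the attained service $b$ of its shadow. The phase ends when $b=y_{j-1}$.

In the \emph{started} phase, the pivot is the residual size $y$ of the tagged document, and $j$ is the number of marks on route $r$ when it was last on top. While it is on top, $M_r=j$ and $y=y_j$. By \eqref{rec}, the $j$th mark is erased before the document departs only if $y>y_{j-1}$. This happens when $y$ falls to $y_{j-1}$, and then $j$ decreases by one. An arrival of size at least $y$ appends $y$ to the list and increases $j$ by one. A smaller arrival suspends the tagged document until that arrival's shadow departs. So this description is Markov.

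Define $\Pi$ to be $\Phi(m)/B(\rho)$ times a product of Lebesgue measure for the pivot, $\rho_rG_r(dy_i)=\nu_r\bar F_r(y_i)dy_i$ for each $i<j$, and the factors used in Proposition \ref{shadow} for the remaining documents. In the waiting phase, restrict it to $0<b<y_{j-1}\le x$. In the started phase, restrict it to $0<y<x$ and, if $m_r>j$, to $x_{j+1}<y$. Let $\sigma$ be the law of the initial state. By the proof of Theorem \ref{law}, it has $m_r=j$ and weight $\Phi(m-e_r)/B(\rho)$ times the same product without the pivot.

We check \eqref{flux}, dividing the segments of the started phase at $y=y_{j-1}$. Flows in coordinates other than the pivot balance as in Proposition \ref{shadow}. The only exception is that, when the tagged document is on top, they account just for route $r$ arrivals smaller than $y$, and their departures return only $\nu_rF_r(y)\Pi$. The pivot moves when $m_r=j$, and each of its flows has weight $\Phi(m-e_r)/B(\rho)$. These flows are as follows.
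\begin{itemize}
\item The inflow at $b=0$ is the part of $\sigma$ with $y_{j-1}\le x$. The outflow at $b=y_{j-1}$ is the same measure. Together with the rest of $\sigma$, it supplies the inflow at $y=x$.
\item The inflow just below $y=y_{j-1}$ is supplied by arrivals of size at least $y$, which occur at rate $\nu_r\bar F_r(y)$ for almost every $y$.
\item The outflow just above $y=y_{j-1}$ returns $\nu_r\bar F_r(y)\Pi$ to the states where the tagged document is on top. This completes the term $\nu_r\Pi$.
\item The outflow at $y=0$ is killed.
\end{itemize}
So \eqref{flux} holds. All the measures are finite because $\bE M_r<\infty$. Thus $D_r(x)$ is the mass of $\Pi$. Summing over $m$ and $j$,
\[
\rho_rD_r(x)=x\,\bP(M_r>0)+\bE(M_r-1)^+\int_0^x\mu_r\Big(y\bar F_r(y)+\int_{(0,y)}v\,F_r(dv)\Big)dy .
\]
The three terms come from service, waiting and suspension. The integrand equals $G_r(y)$ almost everywhere. The inequality is strict because $G_r(y)<1$ for small $y$.
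\end{proof}

\section{The main results}\label{sec5}

\subsection{Optimality}
We first compare the Eulerian policy with all other insensitive policies.

\begin{theorem}\label{opt}
Let $\rho\in\mC^\circ$ and $\theta\in\bR_+^\mR$.

\noindent a) Some policy that is insensitive at $\rho$ has $\bE e^{\theta\cdot N}<\infty$ if and only if $\rho\beta(\theta)\in\mC^\circ$. In that case every Eulerian policy does.

\noindent b) Some size-blind policy that is insensitive at $\rho$ has $\bE e^{\theta\cdot N}<\infty$ if and only if $\rho e^\theta\in\mC^\circ$.

\noindent c) On a single link, $\mC=\{\Lambda\ge0:a\cdot\Lambda\le1\}$, the Eulerian policy built on balanced fairness stochastically minimizes every $N_r$ among policies that are insensitive at $\rho$.
\end{theorem}
\begin{proof}
By \eqref{joint}, an Eulerian policy has $\bE e^{\theta\cdot N}\le e^{|\theta|}B(\rho\beta(\theta))/B(\rho)$. The shadow network is size-blind and insensitive, with $\bE e^{\theta\cdot M}=B(\rho e^\theta)/B(\rho)$. This proves sufficiency in a) and b).

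Now take any policy that is insensitive at $\rho$, and any constraint $a\neq0$. Let $M^a$ have law
\[
\bP(M^a=m)=(1-a\cdot\rho)\binom{|m|}{m}\prod_r(a_r\rho_r)^{m_r},
\]
and let $S^a_r$ be a sum of $M^a_r$ independent uniform variables. We claim that
\begin{equation}\label{dom}
w\cdot N\ \ge_{\rm st}\ w\cdot S^a\qquad\text{for all }w\in\bR_+^\mR .
\end{equation}
By continuity, we may assume that $w$ is positive. By insensitivity, we may give each route with $a_r>0$ the deterministic size $w_r/a_r$. Then $a\cdot W(t)\le w\cdot N(t)$. The process $a\cdot W(t)$ jumps by $w_r$ at rate $a_r\rho_r/w_r$, and it decreases at rate at most one. So it dominates the workload of an M/G/1 queue with these arrivals. By the Pollaczek--Khinchine formula, that workload converges in law to $w\cdot S^a$. This proves \eqref{dom}.

If $\rho\beta(\theta)\notin\mC^\circ$, choose $a$ with $a\cdot\rho\beta(\theta)\ge1$. Then
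\[
\bE e^{\theta\cdot N}\ge\bE e^{\theta\cdot S^a}=(1-a\cdot\rho)\sum_{j\ge0}\big(a\cdot\rho\beta(\theta)\big)^j=\infty ,
\]
which proves a). Taking $w=e_r$ in \eqref{dom} gives $N_r\ge_{\rm st}\lceil S^a_r\rceil$, since $N_r$ is an integer. On a single link, balanced fairness has the law of $M^a$, so c) follows from \eqref{joint}.

For a size-blind policy, use exponential sizes with the same means. Given $N(t)$, the residual sizes are independent and exponential. The same comparison gives, for independent unit exponentials $E_{ri}$ and all $w\in\bR_+^\mR$,
\begin{equation}\label{dom2}
\sum_rw_r\sum_{i\le N_r}E_{ri}\ \ge_{\rm st}\ \sum_rw_r\sum_{i\le M^a_r}E_{ri}.
\end{equation}
Put $w_r=1-e^{-\theta_r}$ and take the mean of the exponential of each side. We get $\bE e^{\theta\cdot N}\ge\bE e^{\theta\cdot M^a}$, which is infinite when $a\cdot\rho e^\theta\ge1$. This proves b).
\end{proof}

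For positive $\theta$ with $\rho\beta(\theta)\notin\mC^\circ$, the proof gives traffic for which no stable policy at all has $\bE e^{\theta\cdot N}<\infty$. So, judged by these moments in the worst case over sizes, exact insensitivity costs nothing.

The proof also bounds the means. Suppose that $\mC$ is defined by finitely many constraints $a^l$, and put $d_{lr}=a^l_r\rho_r/(1-a^l\cdot\rho)$. By \eqref{dom}, every insensitive policy has $\bE N_r\ge\frac12\max_ld_{lr}$. By \eqref{dom2}, every size-blind one has $\bE N_r\ge\max_ld_{lr}$. The store-and-forward allocation \cite{BP04} has $B(\rho)=\prod_l(1-a^l\cdot\rho)^{-1}$, and by \eqref{mean} its Eulerian policy has $\bE N_r\le\frac12+\frac12\sum_ld_{lr}$. Hence this policy is asymptotically optimal among insensitive policies, on the routes through the bottleneck, in heavy traffic with a single bottleneck. We do not claim that its means are optimal when there are several bottlenecks.

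\subsection{Convergence}
The next theorem does not assume that the underlying allocation $\Lambda$ has a limit. In particular, it covers the oscillating allocations in Section 6 of \cite{Wa11}.

\begin{theorem}\label{limit}
At each $\rho\in\mC^\circ$, every Eulerian policy has the efficient limiting allocation $\Lambda^*$. Moreover, for $n\in\bR_+^\mR\setminus\{0\}$,
\[
\lim_{c\to\infty}\frac1c\log\pi(\lfloor cn\rfloor)=-L^*(n).
\]
\end{theorem}
\begin{proof}
We first find where the marks concentrate given $N$. We then show that their conditional law is nearly invariant under shifts, which determines the rates.

Let $k$ tend to infinity in direction $n$, and put $c=|k|/|n|$. Let $\mR_+=\{r:n_r>0\}$, and split vectors accordingly as $m=(m_+,m_0)$. Write $\Lambda^*=\Lambda^*(n)$. For $r\in\mR_+$, put
\[
\theta_r=u(\Lambda_r^*/\rho_r),\qquad m_r^*=n_r/\psi'(\theta_r),\qquad q_r=m^*_r/|m^*| .
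\]
The first order condition for \eqref{star} is
\begin{equation}\label{foc}
\sum_{r\in\mR_+}q_r\frac{\Lambda_r}{\Lambda_r^*}\le1\qquad\text{for all }\Lambda\in\mC .
\end{equation}

For $t\in\bR$, let $Z^t_j$ be the random walk from zero whose steps have density $e^{tv}/\beta(t)$ on $(0,1)$. The steps have mean $\psi'(t)$. The quantity
\[
h_t(j,i):=e^{ti}\beta(t)^{-j}K(j,i)
\]
is within a factor $e^{|t|}$ of $\bP(i-1<Z_j^t\le i)$. The walk visits each interval $(i-1,i]$, $i\ge0$, at least once, and the mean number of visits is bounded. So there is a constant $C_t$ with
\begin{equation}\label{renew}
C_t^{-1}\le\sum_jh_t(j,i)\le C_t\qquad\text{for all }i\ge0 .
\end{equation}
By \eqref{joint},
\begin{equation}\label{tilt}
\bP(M_+=m_+,N=k)=\frac{1}{B(\rho)}\,e^{-\sum_{r\in\mR_+}\theta_rk_r}\,\phi(m_+)\,h(m_+),
\end{equation}
where $h(m_+)=\prod_{r\in\mR_+}h_{\theta_r}(m_r,k_r)$ and
\[
\phi(m_+)=\sum_{m_0}\Phi(m)\prod_{r\in\mR_+}(\Lambda^*_r)^{m_r}\prod_{r\notin\mR_+}\rho_r^{m_r}K(m_r,k_r).
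\]
We claim that, for each $\epsilon>0$ and uniformly in $m_+$,
\begin{equation}\label{phib}
e^{-o(c)}\binom{|m_+|}{m_+}q^{m_+}\ \le\ \phi(m_+)\ \le\ e^{\epsilon|m_+|+o(c)}.
\end{equation}
For $r\notin\mR_+$ we have $k_r=o(c)$, so \eqref{renew} gives $\sum_js^jK(j,k_r)=e^{o(c)}$ for each fixed $s>0$. The upper bound now follows from $\Phi(m)\le B(z)z^{-m}$ with $z=e^{-\epsilon}\Lambda^*+(1-e^{-\epsilon})\rho\in\mC^\circ$. For the lower bound, $\Phi(m)\ge\bar\Lambda^{-|m|}$ gives $\phi(0)\ge e^{-o(c)}$. Applying \eqref{foc} to $\Lambda(m)$ gives $\phi(m_+)\ge\sum_rq_r\phi(m_+-e_r)$, and we iterate.

Fix $\delta>0$. By Hoeffding's inequality, applied in the coordinate where $|m_r-cm_r^*|$ is largest, there is $\eta>0$ such that, for large $c$,
\[
h(m_+)\le e^{-\eta(|m_+|+c)}\qquad\text{whenever }|m_+-cm^*|>\delta c .
\]
By \eqref{phib}, these points contribute an exponentially small amount to $\sum\phi h$, and the other points contribute at most $e^{o(c)}$. By \eqref{renew}, the sum of $h$ over the other points is bounded away from zero. At those points, Stirling's formula and \eqref{phib} give $\phi\ge e^{-\epsilon(\delta)c}$ for large $c$, where $\epsilon(\delta)\to0$ as $\delta\to0$. Hence $\sum\phi h=e^{o(c)}$. As $\sum_{r\in\mR_+}\theta_rn_r=L^*(n)$, \eqref{tilt} gives the stated decay rate. It also shows that $M_+/c\to m^*$ in probability, given $N=k$.

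Next we show that
\begin{equation}\label{ratioK}
\frac{K(j,i)}{K(j-1,i)}\to\beta(\theta_r)\qquad\text{as }j\to\infty,\ \ i/j\to\psi'(\theta_r).
\end{equation}
Note that $K(j,i)$ is the density of $U_1+\dots+U_{j+1}$ at $i$. Choose $t$ with $\psi'(t)=i/j$, so that $t\to\theta_r$. The ratio in \eqref{ratioK} is $\beta(t)$ times the ratio of the densities of $Z^t_{j+1}$ and $Z^t_j$ at $i$. Both densities are asymptotic to $(2\pi j\psi''(t))^{-1/2}$, by the local central limit theorem, which is uniform for bounded $t$. This proves \eqref{ratioK}.

Let $p$ be the law of $M$ given $N=k$, and put $T_rp(m)=p(m-e_r)$. By \eqref{joint} and \eqref{ratioK}, for $r\in\mR_+$ we have $T_rp(m)=(1+o(1))p(m)\Lambda_r(m)/\Lambda_r^*$ when $m_+/c\to m^*$. Both $p$ and $T_rp$ concentrate on such $m$. So, in $\ell^1$ norm,
\begin{equation}\label{shift}
\big\|T_rp-(\Lambda_r/\Lambda_r^*)\,p\big\|\to0 .
\end{equation}
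Let $Q=\sum_{r\in\mR_+}q_rT_r$. By \eqref{foc} and \eqref{shift}, $\|(Qp-p)^+\|\to0$. Since $Qp$ and $p$ both have mass one, $\|Qp-p\|\to0$. The operator $e^{t(Q-I)}$ adds independent Poisson variables of means $tq_r$ to the coordinates. It moves $p$ by at most $t\|Qp-p\|$. A Poisson law of mean $s$ is within $s^{-1/2}$ of its shift by one. Therefore
\[
\|T_rp-p\|\le2t\,\|Qp-p\|+(tq_r)^{-1/2}\qquad\text{for all }t>0,
\]
and so $\|T_rp-p\|\to0$. With \eqref{shift}, this gives $\bE[\,|\Lambda_r(M)-\Lambda_r^*|\mid N=k]\to0$. The convergence is uniform over traffic, because \eqref{joint} depends only on $\rho$. Finally, $\Lambda^*$ is efficient because $u$ is strictly increasing.
\end{proof}

\subsection{Uniqueness of the limit}
A policy that knows $\rho$ can be insensitive and stable simply by reserving a fixed rate for each route. So, for general policies, we replace the maximum stability assumption of \cite{Wa11} by efficiency of the limit.

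\begin{theorem}\label{unique}
Suppose that a policy is insensitive at some $\rho\in\mC^\circ$ and has an efficient limiting allocation $\tilde\Lambda$, in the sense of Definition \ref{deflim}.

\noindent a) If the policy is size-blind, then $\tilde\Lambda=\Lambda^{PF}$.

\noindent b) If the policy is sequential, then $\tilde\Lambda=\Lambda^*$.
\end{theorem}

Put $V=\log$ in case a) and $V=u$ in case b). The next lemma takes the place of reversibility. Its proof changes the time scale of one route, an idea used for Markov allocations in \cite{BP02,BP03}.

\begin{lemma}\label{ratio}
In either case, if $k$ tends to infinity in direction $n$ and $n_r>0$, then
\[
\frac{\pi(k-e_r)}{\pi(k)}\longrightarrow\exp V\big(\tilde\Lambda_r(n)/\rho_r\big).
\]
This does not require efficiency.
\end{lemma}
\begin{proof}
Put $\ell=\tilde\Lambda_r(n)$, and let $\delta(k)$ be the supremum in Definition \ref{deflim}. Let $A$ be the event that $N_s=k_s$ for all $s\ne r$. We give route $r$ sizes of mean $\epsilon$, and the other routes sizes of mean one. Then the indicator of $A$ changes at most $2|\rho|T$ times in $[0,T]$, on average.

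a) Use exponential sizes. Route $r$ has arrival intensity $\rho_r/\epsilon$ and departure intensity $\lambda_r/\epsilon$. Entries to and exits from $A\cap\{N_r\ge k_r\}$ balance, so
\[
\big|\rho_r\pi(k-e_r)-\bE[\lambda_r;N=k]\big|\le2\epsilon|\rho| .
\]
Letting $\epsilon\to0$ gives $|\rho_r\pi(k-e_r)-\ell\pi(k)|\le\delta(k)\pi(k)$, as required.

b) Use deterministic sizes, and put $S=W_r/\epsilon$. The policy is sequential, so $N_r-1\le S\le N_r$. The process $S$ jumps by one at rate $\rho_r/\epsilon$ and decreases at rate $\lambda_r/\epsilon$. For $f\in C_c^1(\bR)$, the process $f(S)1_A$ is bounded. So the long-run average of
\[
\bE\big[\rho_r\big(f(S+1)-f(S)\big)-\lambda_rf'(S);A\big]
\]
is at most $2\epsilon|\rho|\,\|f\|_\infty$ in absolute value. The time-averaged laws of $(S,N,\lambda)$ are tight. Take subsequential limits as $T\to\infty$ and then $\epsilon\to0$. In the limit, $N$ has law $\pi$, we have $N_r-1\le S\le N_r$, the bounds $\delta(\cdot)$ still apply, and the expectation above is zero. So we have an identity of finite measures,
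\begin{equation}\label{cross}
\bE[\lambda_r;\,S\in ds,\,A]=g(s)\,ds,\qquad g(s):=\rho_r\,\bP(s-1<S\le s,\ A).
\end{equation}

Put $p_j=\bP(N_r=j,A)$ and $\gamma_j=\int_{j-1}^jg$. The measure in \eqref{cross} has no atoms, so its part on $\{N_r=j\}$ is $g(s)ds$ on $(j-1,j)$. Hence, for $j=k_r-i$ with $i\geq0$ fixed,
\begin{equation}\label{tv}
\big\|\,\ell\,\bP(S\in ds,N_r=j,A)-1_{(j-1,j)}(s)\,g(s)\,ds\,\big\|=o(p_j)
\end{equation}
in total variation. In particular $\gamma_j=(\ell+o(1))p_j$. The definition of $g$ gives
\begin{equation}\label{gb}
\rho_rp_{j-1}\le\gamma_{j-1}+\gamma_j,\qquad g\le\rho_r(p_{j-1}+p_j)\ \text{ on }(j-1,j).
\end{equation}
If $\ell=0$, the first inequality gives $p_{k_r-1}/p_{k_r}\to0$, as required. So assume $\ell>0$, and put $\theta=u(\ell/\rho_r)$.

Since $\lambda_r\le\bar\Lambda$, \eqref{cross} implies $g(s)\ge(\rho_r/\bar\Lambda)\int_{s-1}^sg$. Apply this twice, and use $\bP(d<U_1+U_2<d+1)\ge\frac12$ for $d\in[0,1]$. We obtain $\gamma_j\ge\frac12(\rho_r/\bar\Lambda)^2\gamma_{j-1}$. With \eqref{gb}, this shows that the functions $g(k_r+s)/\gamma_{k_r}$ are eventually bounded on each bounded subset of $s<0$. By \eqref{cross} and \eqref{tv}, any subsequential weak-$*$ limit $\hat g\ge0$ has a continuous version with
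\[
\int_{-1}^0\hat g=1,\qquad \ell\,\hat g(s)=\rho_r\int_{s-1}^s\hat g\quad\text{for }s<0 .
\]
Then $H(s)=e^{\theta s}\hat g(s)$ satisfies $H(s)=\bE H(s-Z^\theta_1)$. Differentiation shows that $\int_{s-1}^sH(v)\,\bP(Z_1^\theta>s-v)\,dv$ is constant in $s$. So the integrals of $H$ over intervals of length $\frac12$ are bounded, and hence $H$ is bounded. Now $H(s)=\bE H(s-Z^\theta_j)$ for all $j$. By the local central limit theorem, the laws of $s-Z_j^\theta$ and $s'-Z^\theta_j$ merge in total variation. Thus $H$ is constant, and $\hat g(s)$ is proportional to $e^{-\theta s}$. We conclude that $p_{k_r-1}/p_{k_r}\sim\gamma_{k_r-1}/\gamma_{k_r}\to e^\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unique}]
Fix $n\ne0$. As in \cite{Wa11}, take an increasing nearest-neighbour path through the points $\lfloor cn\rfloor$. Multiplying the ratios of Lemma \ref{ratio} along this path gives
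\begin{equation}\label{rate}
\lim_{c\to\infty}\frac1c\log\pi(\lfloor cn\rfloor)=-\sum_{r:n_r>0}n_rV\big(\tilde\Lambda_r(n)/\rho_r\big).
\end{equation}
No term of the sum is $-\infty$, since $\pi\le1$.

Take $z\in\mC^\circ$ and put $\theta_r=V(z_r/\rho_r)$. By efficiency, every direction $n'$ has a route with $n'_r>0$ and $\tilde\Lambda_r(n')>z_r$. It follows that all but finitely many $k\in\bZ_+^\mR$ have a route with $k_r\ge1$ and
\[
\pi(k)\le e^{-\theta_r}\pi(k-e_r).
\]
Otherwise, a sequence of exceptions would tend to infinity in some direction and contradict Lemma \ref{ratio}. By induction on $|k|$, $\pi(k)e^{\theta\cdot k}$ is bounded. With \eqref{rate}, this gives
\[
\sum_{r:n_r>0}n_rV\big(\tilde\Lambda_r(n)/\rho_r\big)\ \ge\ \sum_{r:n_r>0}n_rV(z_r/\rho_r)\qquad\text{for all }z\in\mC^\circ .
\]
Also $\tilde\Lambda(n)\in\mC$, because $\mC$ is compact, convex and downward closed. So $\tilde\Lambda(n)$ solves \eqref{pf} in case a) and \eqref{star} in case b).
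\end{proof}

Equation \eqref{rate} did not use efficiency. So, among sequential insensitive policies with a limiting allocation, the Eulerian policies have the fastest decay of $\pi$ in every direction.

\section{A counter example}\label{sec6}
Two questions remain. Is $\Lambda^*$ really different from proportional fairness? And could we discard the marks and allocate rates by queue sizes? If $\mC$ is a box, the routes do not compete and neither question arises. For every other network, the answers are yes and no.

\begin{proposition}\label{counter}
Suppose that $\mC$ is not a product of intervals.

\noindent a) For every $\rho\in\mC^\circ$ there is an $n$ with $\Lambda^*(n)\ne\Lambda^{PF}(n)$. So every Eulerian policy is insensitive and maximum stable, and has a limiting allocation that is not proportionally fair.

\noindent b) Suppose that the route rates of a sequential policy are a fixed function of $N(t)$, the same for all traffic. Then the policy cannot be insensitive with an efficient limiting allocation at every $\rho\in\mC^\circ$.
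\end{proposition}
\begin{proof}
Fix $\rho\in\mC^\circ$. The gauge $\|z\|=\inf\{s>0:z\in s\,\mC\}$ is convex on $(0,\infty)^\mR$. So there is a dense set of points $z$ at which it is differentiable and the ratios $z_r/\rho_r$ are distinct. The gradient at such a point is a constraint $a$ with $a\cdot z=\|z\|$. Suppose that each of these gradients had only one non-zero coordinate. Then $\|z\|\le\max_r\big(z_r/\max_{\Lambda\in\mC}\Lambda_r\big)$ on a dense set, and $\mC$ would be a box. So we can choose such a point, with $\|z\|=1$, whose gradient $a$ has at least two non-zero coordinates. By differentiability, $a$ is the only constraint that is tight at $z$.

Put $n_r=a_rz_r$. The objective in \eqref{pf} has gradient $a$ at $z$, so $z$ is optimal for \eqref{pf}. The objective in \eqref{star} has gradient
\[
\Big(\frac{a_r}{\psi'(u(z_r/\rho_r))}:r\in\mR\Big)
\]
at $z$. So $z$ is optimal for \eqref{star} if and only if this vector is a multiple of $a$. Since $\psi'\circ u$ is strictly increasing, this holds if and only if $z_r/\rho_r$ is constant over the routes with $a_r>0$. It fails at our $\rho$, which proves a).

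The same condition holds at the intensities $z/2\in\mC^\circ$. So $\Lambda^*(n)$ takes different values at $\rho$ and at $z/2$. A policy as in b) would have the same limiting allocation at both, contradicting Theorem \ref{unique}b).
\end{proof}

\begin{thebibliography}{99}
\bibitem{AA09} S. Aalto and U. Ayesta. SRPT applied to bandwidth-sharing networks. \emph{Ann. Oper. Res.} 170 (2009), 3--19.
\bibitem{BP02} T. Bonald and A. Prouti\`ere. Insensitivity in processor-sharing networks. \emph{Perform. Eval.} 49 (2002), 193--209.
\bibitem{BP03} T. Bonald and A. Prouti\`ere. Insensitive bandwidth sharing in data networks. \emph{Queueing Syst.} 44 (2003), 69--100.
\bibitem{BP04} T. Bonald and A. Prouti\`ere. On performance bounds for balanced fairness. \emph{Perform. Eval.} 55 (2004), 25--50.
\bibitem{JL14} M. Jonckheere and S. L\'opez. Large deviations for the stationary measure of networks under proportional fair allocations. \emph{Math. Oper. Res.} 39 (2014), 418--431.
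\bibitem{Ke97} F. P. Kelly. Charging and rate control for elastic traffic. \emph{Eur. Trans. Telecommun.} 8 (1997), 33--37.
\bibitem{Ma07} L. Massouli\'e. Structural properties of proportional fairness: stability and insensitivity. \emph{Ann. Appl. Probab.} 17 (2007), 809--839.
\bibitem{Pe83} A. V. Pechinkin. On an invariant queueing system (in Russian). \emph{Math. Operationsforsch. Statist. Ser. Optim.} 14 (1983), 433--444.
\bibitem{SWZ14} D. Shah, N. S. Walton and Y. Zhong. Optimal queue-size scaling in switched networks. \emph{Ann. Appl. Probab.} 24 (2014), 2207--2245.
\bibitem{St77} R. P. Stanley. Eulerian partitions of a unit hypercube. In M. Aigner (ed.), \emph{Higher Combinatorics}, Reidel, 1977, p.~49.
\bibitem{VBN05} I. M. Verloop, S. C. Borst and R. N\'u\~nez-Queija. Stability of size-based scheduling disciplines in resource-sharing networks. \emph{Perform. Eval.} 62 (2005), 247--262.
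\bibitem{VZZ26} M. Vlasiou, J. Zhang and B. Zwart. Insensitivity of proportional fairness in critically loaded bandwidth sharing networks. \emph{Queueing Syst.} 110 (2026), article 18.
\bibitem{Wa11} N. S. Walton. Insensitive, maximum stable allocations converge to proportional fairness. \emph{Queueing Syst.} 68 (2011), 51--60. arXiv:1007.3115.
\bibitem{Wh85} P. Whittle. Partial balance and insensitivity. \emph{J. Appl. Probab.} 22 (1985), 168--176.
\bibitem{Za07} S. Zachary. A note on insensitivity in stochastic networks. \emph{J. Appl. Probab.} 44 (2007), 238--248.
\end{thebibliography}

\end{document}
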